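\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[textheight=630pt, textwidth=468pt, centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nA}{\mathcal{A}}
\newcommand{\nH}{\mathcal{H}}
\newcommand{\nU}{\mathcal{U}}
\newcommand{\nL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Limits of stable matrix recovery via rank one tight frame measurements}
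\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given $m\geq Cnr$ rank one measurements from a random tight frame, nuclear norm minimization is known to recover a self-adjoint $n\times n$ matrix up to a Frobenius error of order $r^{-1/2}$ times the sum of its singular values beyond the $r$-th. We prove a converse for every tight frame and every nonnegative spectrum: if $m\leq nr/14$, then for some matrix with this spectrum, some minimizer has at least this error. We then consider a positive semidefinite matrix of rank $o(m/n)$ plus $\eps/n$ times the identity, in the range $n\ll m\ll n^2$. For the tight frame best suited to this matrix, the worst minimizer has Schatten $p$-norm error $(1+o(1))\frac{p}{2p-1}(\beta n/m)^{1-1/p}\eps$ for each $p>1$, where $\beta=1$ in the real and $\beta=2$ in the complex case. For $p>2$ and $m=n^{1+\gamma}$, $0<\gamma<1$, real random tight frames miss this value by a power of $n$. The bounds for arbitrary frames come from an asymptotically sharp rank reduction theorem, which we prove by computing a Morse index.
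\end{abstract}

\maketitle

\section{Introduction}

Nuclear norm minimization finds a low rank matrix from far fewer linear measurements than it has entries \cite{RFP}, much as $\ell_1$-minimization finds a sparse vector \cite{FR}. In quantum state tomography the measurements are often given by rank one matrices, and the unknown matrix is positive semidefinite and only close to low rank. Guarantees for Gaussian vectors and for $4$-designs were obtained in \cite{KRT,KKRT}, and Rauhut and Terstiege \cite{RT} carried them over to random tight frames. Their error bound involves the nuclear norm of the tail of the spectrum. For a long flat tail, as produced by depolarizing noise, the bound is much larger than the Frobenius norm of the tail, so one may hope that a finer analysis or a better frame improves it for such spectra. In this note we show that no tight frame improves it for any nonnegative spectrum, apart from constant factors in the error and in the rank. For depolarizing noise we also find the best constant.

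Let $\FF$ be $\RR$ or $\CC$, and put $\beta=\dim_\RR\FF$. We write $\nH_n$ for the space of self-adjoint $n\times n$ matrices over $\FF$ and $\nU_n$ for the corresponding orthogonal or unitary group. Vectors $a_1,\ldots,a_m\in\FF^n$ define the measurement map
\begin{equation}\label{eq:map}
\nA:\nH_n\to\RR^m,\qquad \nA(Z)=\big(\tr(Za_ja_j^*)\big)_{j=1}^m .
\end{equation}
Our lower bounds hold already for exact data, so we consider the program
\begin{equation}\label{eq:program}
\min_{Z\in\nH_n}\norm{Z}_1\quad\text{subject to}\quad \nA(Z)=\nA(X).
\end{equation}
Here $\norm{Z}_p$ is the Schatten $p$-norm, that is, the $\ell_p$-norm of the singular values.

\begin{definition}
The vectors $a_1,\ldots,a_m\in\FF^n$ form a \emph{tight frame} if $\sum_ja_ja_j^*$ is a positive multiple of $\id$. (This forces $m\geq n$.) They form a \emph{random tight frame} if the $a_j^*$ are the rows of a uniformly distributed $m\times n$ matrix with orthonormal columns.
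\end{definition}

Some more notation is needed. The eigenvalues of $Z\in\nH_n$ are $\lambda_1(Z)\geq\dots\geq\lambda_n(Z)$, and $Z\succeq0$ means that $Z$ is positive semidefinite. As in \cite{RT}, $\norm{Z_{r,c}}_1$ is the sum of all but the $r$ largest singular values of $Z$. For $1<p\leq\infty$ we let $p'$ be the conjugate exponent and put
\[
c_p=\frac{p'}{p'+1}=\frac{p}{2p-1},\qquad\text{so that}\quad c_2=\frac23,\quad c_\infty=\frac12 .
\]

For exact data, the theorem of \cite{RT} states the following, with universal constants $C_1,C_2,D_1$. If $m\geq C_1nr$, then with probability at least $1-3e^{-C_2m}$ a random tight frame satisfies
\begin{equation}\label{eq:RT}
\norm{X-X^\sharp}_2\leq\frac{D_1}{\sqrt r}\norm{X_{r,c}}_1
\end{equation}
for all $X$ and all solutions $X^\sharp$ of \eqref{eq:program}. (In \cite{RT} the frame is real and the matrices are complex. Since real vectors give the same data for $X$ and $\overline X$, we read the statement with both over the same field. It serves here only for comparison.) Our first main result reverses both inequalities.

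\begin{theorem}\label{th:spectrum}
Consider the measurement map \eqref{eq:map} of an arbitrary tight frame. Let $r\leq n$ and assume that
\[
m\leq \frac{nr}{14}.
\]
Then for any numbers $\lambda_1\geq\dots\geq\lambda_n\geq0$ there are a matrix $X\in\nH_n$ with these eigenvalues and a solution $X^\sharp$ of \eqref{eq:program} such that
\[
\norm{X-X^\sharp}_2\geq\frac{1}{\sqrt r}\norm{X_{r,c}}_1 .
\]
\end{theorem}

Thus, when $r$ is of order $m/n$, the bound \eqref{eq:RT} describes the worst error on each single orbit of positive semidefinite matrices, up to constant factors in the error and in $r$. The optimality of bounds like \eqref{eq:RT} is usually deduced from the Gelfand widths of the nuclear norm ball \cite{CD,CK}. That argument produces one bad matrix for each measurement map, and it does not allow its spectrum to be prescribed. The recent lower bounds of \cite{SX} concern a different quantity, the condition number on matrices of exactly low rank.

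For depolarizing noise the eigenvectors can be prescribed as well, and the constant can be found. Let $e_p(X,m)$ be the infimum, over all tight frames with $m$ elements, of the largest value of $\norm{X-X^\sharp}_p$ among the solutions of \eqref{eq:program}. Note that the frame may depend on $X$.

\begin{theorem}\label{th:sharp}
Fix $1<p\leq\infty$. Let $X=X_0+\frac{\eps}{n}\id$, where $X_0\succeq0$ and $\eps>0$. Then for all $m\geq n$,
\begin{equation}\label{eq:lower}
e_p(X,m)\geq\eps\left(c_p\Big(\frac{m}{\beta n}+\frac12\Big)^{-1/p'}-n^{-1/p'}\right).
\end{equation}
If $m/n^2\to0$ and $n(1+\rank X_0)/m\to0$, then
\begin{equation}\label{eq:asymptotic}
e_p(X,m)=(1+o(1))\,c_p\Big(\frac{\beta n}{m}\Big)^{1-1/p}\eps .
\end{equation}
\end{theorem}

In the complex case, for example, the optimal Frobenius error is asymptotic to $\eps\sqrt{8n/(9m)}$. The frames attaining \eqref{eq:asymptotic} are explicit and depend on $X$ only through the range of $X_0$. By \eqref{eq:RT}, random tight frames attain \eqref{eq:asymptotic} up to a constant factor when $p=2$. This fails for larger $p$.

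\begin{proposition}\label{pr:random}
Let $\FF=\RR$ and $n\to\infty$, with $m\geq16n$ and $m/n^2\to0$. With probability tending to one, a random tight frame has the following property. For every $X=X_0+\frac\eps n\id$ with $X_0\succeq0$ and $\eps>0$, some solution of \eqref{eq:program} satisfies
\[
\norm{X-X^\sharp}_\infty\geq\frac{\eps}{\log^2n}\sqrt{\frac nm}.
\]
\end{proposition}

If $p>2$ and $m$ is of order $n^{1+\gamma}$ with $0<\gamma<1$, this exceeds \eqref{eq:asymptotic} by a power of $n$. The gap occurs already for $X_0=0$, where there is no range for the optimal frame to adapt to.

The proofs start from a known observation, cf.\ \cite{KKD,KKRT}. The data of a tight frame determine the trace. If $X\succeq0$, every feasible $Z$ therefore has $\norm Z_1\geq\tr Z=\norm X_1$, with equality exactly when $Z\succeq0$. Hence the set of solutions of \eqref{eq:program} is
\begin{equation}\label{eq:solutions}
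\{Z\succeq0:\ \nA(Z)=\nA(X)\}.
\end{equation}
We look for an element of this set whose spectrum is as concentrated as possible. It is supplied by the following rank reduction theorem, in which the measurements need not have rank one.

\begin{theorem}\label{th:reduction}
Let $\nA:\nH_n\to\RR^m$ be a linear map whose kernel consists of matrices of trace zero. Let $T\succeq0$ have trace one, and let $k$ be a positive integer with $k(\lambda_1(T)-\lambda_n(T))\leq1$. Then there are $U\in\nU_n$ and $Z\succeq0$ of trace one such that $\nA(Z)=\nA(UTU^*)$ and
\begin{equation}\label{eq:reduction}
\sum_{i=1}^n\min\{i-1,k\}\,\lambda_i(Z)\leq\frac{m}{\beta n}.
\end{equation}
In particular, taking $T=\id/n$ and $k=n$, there is $Z\succeq0$ with
\begin{equation}\label{eq:mixed}
\nA(Z)=\nA(\id/n)\qquad\text{and}\qquad\sum_{i=1}^n(i-1)\lambda_i(Z)\leq\frac m{\beta n}.
\end{equation}
\end{theorem}

So the maximally mixed state always has exactly the same data as a state with most of its weight on $O(m/n)$ eigenvalues. The closest earlier result that we know is the theorem of Barvinok and Pataki \cite{Barvinok,Pataki}, which gives a matrix $Z$ of rank $O(\sqrt m)$. It yields a Frobenius error of order $\eps m^{-1/4}$ in the setting of \eqref{eq:asymptotic}, which is too small by a factor of order $(n^2/m)^{1/4}$. Randomized rank reduction \cite{SYZ} reaches lower ranks, but it preserves the data only approximately.

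The bound \eqref{eq:mixed} is sharp up to replacing $m$ by $m-n$, and it is so for every shape of the spectrum.

\begin{proposition}\label{pr:blocks}
Let $b_1\geq\dots\geq b_n\geq0$ be integers with sum $n$. There is a tight frame with $m=n+\beta\sum_i(i-1)b_i$ elements such that every $Z\succeq0$ with $\nA(Z)=\nA(\id/n)$ satisfies
\begin{equation}\label{eq:majorization}
\sum_{i\leq l}\lambda_i(Z)\leq\frac1n\sum_{i\leq l}b_i,\qquad l=1,\ldots,n.
\end{equation}
In particular, $\sum_i(i-1)\lambda_i(Z)\geq\frac{m-n}{\beta n}$ and $\norm Z_p\leq\norm b_{\ell_p}/n$ for all $p\geq1$.
\end{proposition}

To prove Theorem~\ref{th:reduction} we write $Z=GG^*$ and use second order optimality conditions, as in the analysis of the Burer--Monteiro method \cite{BM,BVB}. Comparing the index of a Lagrange multiplier with the number of equations is also a basic device in the theory of quadratic maps, see \cite{AL}. The additional idea is to give the columns of $G$ the weights $0,1,2,\ldots$. The Morse index then bounds the trace of the multiplier, and this in turn bounds the optimal value.

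\medskip
\noindent{\em Proof of Theorem~\ref{th:reduction}.}
Replacing $\RR^m$ by the range of $\nA$, we may assume that $\nA$ is surjective. Put $N=m+n+k$ and $w_i=\min\{i-1,k\}$ for $1\leq i\leq N$. For $G\in\FF^{n\times N}$ with columns $g_i$ and for $U\in\nU_n$, define
\[
f(G)=\sum_{i=1}^Nw_i\norm{g_i}_{\ell_2}^2,\qquad F(G,U)=\nA(GG^*-UTU^*).
\]
The Eckart--Young theorem gives $\sum_{i>l}\lambda_i(GG^*)\leq\sum_{i>l}\norm{g_i}_{\ell_2}^2$ for every $l$. Summing over $l=1,\ldots,k$ we obtain
\begin{equation}\label{eq:EY}
\sum_{i=1}^nw_i\lambda_i(GG^*)\leq f(G).
\end{equation}

Fix $\delta>0$. The positive definite matrices of trace less than $\delta$ are mapped by $\nA$ onto a nonempty open set. By Sard's theorem there is such a matrix $H$ for which $\nA(H)$ is a regular value of the smooth map $F:\FF^{n\times N}\times\nU_n\to\RR^m$. The level set $M=F^{-1}(\nA(H))$ is nonempty, since we can take $U=\id$ and $GG^*=T+H$. It is compact, since the assumption on the kernel gives $\tr(GG^*)=1+\tr H$ on $M$. Thus $M$ is a compact submanifold of codimension $m$.

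Let $(G,U)$ minimize $f$ on $M$, and put $S=UTU^*$. There is a Lagrange multiplier $\mu\in\RR^m$ such that $\nL=f-\langle\mu,F\rangle$ has a critical point at $(G,U)$, and the Hessian of $\nL$ at this point is positive semidefinite on the tangent space of $M$. Hence the index of this Hessian, that is, the largest real dimension of a subspace on which it is negative definite, is at most $m$. With $Y=\nA^*(\mu)\in\nH_n$ we have
\[
\nL(G',U')=\sum_{i=1}^N (g_i')^*(w_i\id-Y)g_i'+\tr\big(YU'T(U')^*\big).
\]
The two terms depend on separate variables, so both are critical at $(G,U)$ and their indices add up.

Criticality of the first term means that $Yg_i=w_ig_i$ for all $i$. For the second term we write $U'=e^{tK}U$ with $K^*=-K$. The first derivative at $t=0$ is $\tr(K[S,Y])$. It vanishes for all $K$, and $[S,Y]$ is skew-adjoint, so $S$ and $Y$ commute. Choose a common orthonormal eigenbasis $v_1,\ldots,v_n$, with $Sv_j=x_jv_j$ and $Yv_j=y_jv_j$.

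In this basis the first term is the quadratic form $\sum_{i,j}(w_i-y_j)|v_j^*g_i'|^2$. Its index is $\beta\nu_1$, where
\[
\nu_1=\#\{(i,j):\ w_i<y_j\}.
\]
The second derivative of the second term at $t=0$ is given by the classical formula (cf.\ \cite{Brockett})
\[
\tr\big(Y[K,[K,S]]\big)=\tr\big([Y,K][K,S]\big)=-2\sum_{j<l}(x_j-x_l)(y_j-y_l)|v_j^*Kv_l|^2 .
\]
Its index is $\beta\nu_2$, where
\[
\nu_2=\#\{(j,l):\ j<l,\ (x_j-x_l)(y_j-y_l)>0\}.
\]
We conclude that
\begin{equation}\label{eq:index}
\nu_1+\nu_2\leq m/\beta .
\end{equation}

If some $y_j$ were larger than $k$, we would have $\nu_1\geq N>m$. Hence all $y_j$ are at most $k$. Write $y_j^+=\max\{y_j,0\}$. All the integers $0,\ldots,k$ occur among the weights, so at least $\lceil y_j^+\rceil$ weights are smaller than $y_j$. This shows that $\sum_jy_j^+\leq\nu_1$. Now consider the identity
\[
n\sum_jx_jy_j^+=\Big(\sum_jx_j\Big)\Big(\sum_jy_j^+\Big)+\sum_{j<l}(x_j-x_l)(y_j^+-y_l^+).
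\]
A summand of the last sum can be positive only if its pair is counted by $\nu_2$, and it is at most $(\lambda_1(T)-\lambda_n(T))k\leq1$. Since $\sum_jx_j=1$, the right hand side is at most $\nu_1+\nu_2$.

Using $Yg_i=w_ig_i$, then $\nA(GG^*)=\nA(S+H)$, then $x_j\geq0$ and $Y\preceq k\id$, and finally \eqref{eq:index}, we find
\[
f(G)=\tr(YGG^*)=\tr(YS)+\tr(YH)\leq\sum_jx_jy_j^++k\delta\leq\frac m{\beta n}+k\delta .
\]
By \eqref{eq:EY}, the matrix $GG^*$ satisfies \eqref{eq:reduction} up to the error $k\delta$. Let $\delta\to0$. Then $H\to0$, and the pairs $(GG^*,U)$ stay in a compact set. Any limit point $(Z,U)$ has the required properties. \hfill$\square$

\medskip
The next lemma turns \eqref{eq:reduction} into a bound for Schatten norms. From now on we abbreviate
\[
s=\frac m{\beta n}+\frac12 .
\]

\begin{lemma}\label{le:holder}
Let $1<p\leq\infty$. If $Z\succeq0$ has trace one and satisfies \eqref{eq:reduction} with some $k\geq\min\{n,(p'+1)s\}$, then $\norm Z_p\geq c_ps^{-1/p'}$.
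\end{lemma}

\noindent{\em Proof.}
Put $L=(p'+1)s$. Let $\lambda$ be the probability density on $(0,\infty)$ which equals $\lambda_i(Z)$ on $(i-1,i]$ for $i\leq n$ and vanishes elsewhere. By the assumption on $k$, for $i\leq n$ we have
\[
\int_{i-1}^i\min\{t,L\}\,dt\leq\min\{i-\tfrac12,L\}\leq\min\{i-1,k\}+\tfrac12 .
\]
Hence $\int\min\{t,L\}\lambda(t)\,dt\leq s$, and H\"older's inequality gives
\[
c_p=1-\frac sL\leq\int_0^L\Big(1-\frac tL\Big)\lambda(t)\,dt\leq\Big(\frac L{p'+1}\Big)^{1/p'}\norm Z_p=s^{1/p'}\norm Z_p .
\]
This is the claim. \hfill$\square$

\medskip
\noindent{\em Proof of Theorem~\ref{th:spectrum}.}
Let $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$. If $\lambda_r=0$, the asserted lower bound is zero. Otherwise put
\[
\tau=r\lambda_r+\norm{\Lambda_{r,c}}_1,\qquad T=\frac1\tau\diag\big(\min\{\lambda_i,\lambda_r\}\big)_{i=1}^n .
\]
Then $\tr T=1$, $0\preceq\tau T\preceq\Lambda$ and $\norm T_\infty\leq1/r$. In particular $\norm T_2\leq1/\sqrt r$. Theorem~\ref{th:reduction} applies with $k=r$ and yields $U$ and $Z$. Since $m\geq n$, we have $9s\leq\frac{27m}{2n}\leq r$. Lemma~\ref{le:holder} with $p=2$ therefore gives
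\[
\norm Z_2\geq\frac2{3\sqrt s}\geq\frac2{\sqrt r}.
\]
Let $X=U\Lambda U^*$ and $X^\sharp=U(\Lambda-\tau T)U^*+\tau Z$. Then $X^\sharp$ belongs to the set \eqref{eq:solutions}, and
\[
\norm{X-X^\sharp}_2=\tau\norm{Z-UTU^*}_2\geq\tau\big(\norm Z_2-\norm T_2\big)\geq\frac\tau{\sqrt r}.
\]
It remains to note that $\tau\geq\norm{X_{r,c}}_1$. \hfill$\square$

\medskip
The frames of Proposition~\ref{pr:blocks} measure diagonal blocks. They are modelled on the disjoint unions of cliques that are extremal in Tur\'an's theorem, but the blocks have unequal sizes. The majorization argument in the proof is the classical one for positive semidefinite block matrices.

\medskip
\noindent{\em Proof of Proposition~\ref{pr:blocks}.}
For $\alpha=1,\ldots,b_1$ let $k_\alpha=\#\{i:b_i\geq\alpha\}$. Since $i\leq k_\alpha$ if and only if $\alpha\leq b_i$, double counting gives
\[
\sum_\alpha k_\alpha=n,\qquad\sum_\alpha\binom{k_\alpha}2=\sum_i(i-1)b_i,\qquad\sum_\alpha\min\{l,k_\alpha\}=\sum_{i\leq l}b_i .
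\]
Split $\FF^n$ into orthogonal subspaces $V_\alpha$ of dimensions $k_\alpha$, with orthogonal projections $P_\alpha$. In $V_\alpha$ choose $k_\alpha+\beta\binom{k_\alpha}2$ vectors $a$ such that the matrices $aa^*$ form a basis of the self-adjoint operators on $V_\alpha$. Their sum $S_\alpha$ is positive definite on $V_\alpha$. After replacing each $a$ by $S_\alpha^{-1/2}a$, the matrices $aa^*$ still form a basis, and their sum is $P_\alpha$. All these vectors together are a tight frame of the stated size.

Let $Z\succeq0$ and $\nA(Z)=\nA(\id/n)$. Then $P_\alpha ZP_\alpha=P_\alpha/n$. It follows that $Q_\alpha=nZ^{1/2}P_\alpha Z^{1/2}$ is an orthogonal projection of rank $k_\alpha$, and $\sum_\alpha Q_\alpha=nZ$. If $\Pi$ is the projection onto the span of $l$ leading eigenvectors of $Z$, then
\[
n\sum_{i\leq l}\lambda_i(Z)=\sum_\alpha\tr(\Pi Q_\alpha)\leq\sum_\alpha\min\{l,k_\alpha\}=\sum_{i\leq l}b_i .
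\]
This is \eqref{eq:majorization}. As $\tr Z=1$, it says that the spectrum of $Z$ is majorized by $b/n$, which implies the remaining two assertions. \hfill$\square$

\medskip
\noindent{\em Proof of Theorem~\ref{th:sharp}.}
Given a tight frame, take $Z$ as in \eqref{eq:mixed}. Then $X^\sharp=X_0+\eps Z$ belongs to \eqref{eq:solutions}, and $\norm{X-X^\sharp}_p\geq\eps(\norm Z_p-n^{-1/p'})$. Lemma~\ref{le:holder} with $k=n$ proves \eqref{eq:lower}, and with it the lower estimate in \eqref{eq:asymptotic}.

For the upper estimate we choose a spectrum which nearly gives equality in Lemma~\ref{le:holder}. Let $r=\rank X_0$ and
\[
\sigma=\frac{m-(\beta r+3)n}{\beta n},\qquad L=(p'+1)\sigma .
\]
By assumption $\sigma=(1+o(1))m/(\beta n)$ and $\sigma=o(n)$, so we may suppose that $0<L\leq n$. Let $\varphi(t)=\frac{p'}L(1-t/L)^{p'-1}$ for $0\leq t<L$, and $\varphi(t)=0$ for $t\geq L$. This is a nonincreasing probability density with mean $\sigma$ and $L^p$-norm $c_p\sigma^{-1/p'}$. The numbers $z_i=n\int_{i-1}^i\varphi(t)\,dt$, $1\leq i\leq n$, are therefore nonincreasing and satisfy
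\[
\sum_iz_i=n,\qquad\sum_i(i-1)z_i\leq n\sigma,\qquad\norm z_{\ell_p}\leq nc_p\sigma^{-1/p'}.
\]
The sum $h$ of their fractional parts is an integer less than $n$. Put $b_i=\lfloor z_i\rfloor+1$ for $i\leq h$ and $b_i=\lfloor z_i\rfloor$ for $i>h$. Then $b$ is nonincreasing with sum $n$, and $|b_i-z_i|\leq1$. The first $l$ fractional parts add up to at most $\min\{l,h\}$, so $\sum_{i\leq l}b_i\geq\sum_{i\leq l}z_i$ for all $l$. Consequently
\[
\sum_i(i-1)b_i\leq n\sigma,\qquad\frac1n\norm b_{\ell_p}\leq c_p\sigma^{-1/p'}+n^{-1/p'}.
\]
Proposition~\ref{pr:blocks} provides a first tight frame, with at most $n+\beta n\sigma=m-(\beta r+2)n$ elements.

A second frame takes care of $X_0$. Let $u_1,\ldots,u_n$ be an orthonormal basis whose first $r$ elements span the range $V$ of $X_0$. Take all the $u_j$, together with the vectors $u_i+u_j$ and, if $\FF=\CC$, the vectors $u_i+\sqrt{-1}\,u_j$, for $i\leq r$ and $i<j$. The data of these at most $(\beta r+1)n$ vectors determine the action of a self-adjoint matrix on $V$. If $S$ is the sum of their rank one matrices, then $\norm S_\infty\id-S$ is a sum of at most $n$ matrices $aa^*$. So at most $n$ further vectors complete them to a tight frame.

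The union of the two frames is a tight frame with at most $m$ elements. We make the number exactly $m$ by repeatedly replacing a vector $a$ by two copies of $a/\sqrt2$. Let $X^\sharp$ be any solution of \eqref{eq:program} for this frame. By \eqref{eq:solutions} it is positive semidefinite, and it agrees with $X$ on $V$. Hence it leaves $V$ and $V^\perp$ invariant. The matrix $Z=(X^\sharp-X_0)/\eps$ equals $\id/n$ on $V$ and $X^\sharp/\eps$ on $V^\perp$, so $Z\succeq0$. It has the same data as $\id/n$, and Proposition~\ref{pr:blocks} gives
\[
\norm{X-X^\sharp}_p=\eps\norm{Z-\id/n}_p\leq\eps\big(c_p\sigma^{-1/p'}+2n^{-1/p'}\big).
\]
Since $\sigma=o(n)$, this proves \eqref{eq:asymptotic}. \hfill$\square$

\medskip
For Proposition~\ref{pr:random} we pass to Gaussian vectors by the polar decomposition, as in \cite{RT}. We then adapt the identity perturbation construction from ellipsoid fitting, see \cite{BMMP}.

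\medskip
\noindent{\em Proof of Proposition~\ref{pr:random}.}
Let $\Gamma$ be an $m\times n$ standard Gaussian matrix with rows $\gamma_j^*$, and let $W=(\Gamma^*\Gamma/m)^{1/2}$. The vectors $a_j=m^{-1/2}W^{-1}\gamma_j$ form a random tight frame. By \cite[Theorem II.13]{DS}, with probability at least $1-2e^{-t^2/2}$ all singular values of $\Gamma$ differ from $\sqrt m$ by at most $\sqrt n+t$. Taking $t=\sqrt m/4$, we see that with probability tending to one
\begin{equation}\label{eq:W}
\tfrac12\id\preceq W\preceq\tfrac32\id .
\end{equation}

Put $d=n-1$ and write $\gamma_j=(\xi_j,\rho_j\omega_j)$. Here $\xi_j$ is standard normal, $\rho_j^2$ is $\chi^2$-distributed with $d$ degrees of freedom, $\omega_j$ is uniform on the unit sphere of $\RR^d$, and all these variables are independent. Let $P_j=\omega_j\omega_j^*$ and $\Theta=(\tr(P_jP_l))_{j,l=1}^m$, so that $\EE\Theta\succeq(1-1/d)\id$. By \cite[Lemma 2.1]{BMMP}, there are universal constants $c,C>0$ such that
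\[
\norm{\Theta-\EE\Theta}_\infty\leq C\Big(\frac1d+\frac{\sqrt m}d+\frac m{d^2}\Big)
\]
with probability at least $1-1/m-2e^{-cm}$. Moreover, $\min_j\rho_j^2\geq n/2$ with probability tending to one, and $\sum_j\rho_j^2P_j$ is a principal submatrix of $mW^2$. Together with \eqref{eq:W}, this shows that the event
\begin{equation}\label{eq:event}
\Theta\succeq\frac12\id,\qquad\sum_jP_j\preceq\frac{5m}n\id
\end{equation}
has probability tending to one. It depends only on the $\omega_j$. We condition on vectors $\omega_j$ for which it holds.

Put $D_j=\sum_l(\Theta^{-1})_{jl}P_l$. Then $\tr(D_jP_l)=\delta_{jl}$. For $v\in\RR^d$ we have $\sum_j\norm{D_jv}_{\ell_2}^2\leq\norm{\Theta^{-1}}_\infty^2\sum_l\norm{P_lv}_{\ell_2}^2$, so \eqref{eq:event} implies $\sum_jD_j^2\preceq\frac{20m}n\id$. Let $\zeta_j=\xi_j^2/\rho_j^2$, which has mean $\bar\zeta=1/(d-2)$, and define
\[
B=\bar\zeta\id+\sum_j(\zeta_j-\bar\zeta)D_j,\qquad\Delta=\begin{pmatrix}1&0\\0&-B\end{pmatrix}.
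\]
Then $\tr(BP_j)=\zeta_j$. Hence $\gamma_j^*\Delta\gamma_j=0$ for all $j$, which means that $\nA(W\Delta W)=0$.

We next estimate $\norm B_\infty$. For independent random signs $\eta_j$ and symmetric $d\times d$ matrices $A_j$, one has $\EE\norm{\sum_j\eta_jA_j}_\infty\leq(2\log(2d)\norm{\sum_jA_j^2}_\infty)^{1/2}$ by \cite[Theorem 4.1.1]{Tropp}. With $h=\lceil\log m\rceil$, the moment bounds $\EE\xi_j^{2h}\leq(2h)^h$ and $\EE\rho_j^{-2h}\leq(d-2h)^{-h}$ give
\[
\EE\max_j\zeta_j\leq(m\,\EE\zeta_1^h)^{1/h}\leq\frac{2eh}{d-2h}=O\Big(\frac{\log n}n\Big).
\]
By symmetrization we obtain
\[
\EE\norm B_\infty\leq\bar\zeta+2\sqrt{\frac{40m\log(2d)}n}\;\EE\max_j\zeta_j=O\Big(\frac{\log^{3/2}n}n\sqrt{\frac mn}\Big).
\]
Markov's inequality shows that, with probability tending to one, $\norm B_\infty$ is at most $\kappa=\frac{\log^2n}{9n}\sqrt{m/n}$.

Suppose that this bound and \eqref{eq:W} hold. Then $W\Delta W\succeq-\frac94\kappa\id$ and $\norm{W\Delta W}_\infty\geq\frac14\norm\Delta_\infty\geq\frac14$. Since $X\succeq\frac\eps n\id$, the matrix
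\[
X^\sharp=X+\frac{4\eps}{9n\kappa}W\Delta W
\]
belongs to \eqref{eq:solutions}. It satisfies $\norm{X-X^\sharp}_\infty\geq\eps/(9n\kappa)$, which is the asserted bound. \hfill$\square$

\begin{remark}
Like \eqref{eq:RT}, our results concern the worst solution of \eqref{eq:program}. A rule for selecting among the solutions can do better at a particular $X$. However, $X$ and $X^\sharp$ are positive semidefinite matrices with identical data, so every reconstruction method errs by at least half their distance on one of them.

In Theorem~\ref{th:spectrum} the eigenvectors of $X$ have to depend on the frame. Indeed, a given $X\succeq0$ of rank $k$ is the only solution for a suitable tight frame with $n+\beta\binom k2$ elements. In the proof of Proposition~\ref{pr:blocks}, take the range of $X$ as one block and let all other blocks have dimension one.

We do not know whether, for tight frames, $m$ can be replaced by $m-n$ in \eqref{eq:mixed}. This would make the frames of Proposition~\ref{pr:blocks} exactly extremal.
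\end{remark}

\begin{remark}
Theorem~\ref{th:reduction} has two consequences outside matrix recovery. Let $\mathcal S\subset\CC^{n\times n}$ be a subspace of dimension $m$ which contains $\id$ and is closed under adjoints. Apply \eqref{eq:mixed} to the measurements given by a Hermitian basis of $\mathcal S$.

The density $\lambda$ from the proof of Lemma~\ref{le:holder} then has mean at most $s$. Its entropy, which equals the von Neumann entropy of $Z$, is at most that of the exponential distribution with mean $s$. Hence the observables in $\mathcal S$ cannot distinguish the maximally mixed state from some state of entropy at most $1+\log\frac{m+n}{2n}$.

Furthermore, Duan, Severini and Winter \cite{DSW} define the Lov\'asz number $\vartheta(\mathcal S)$ as the maximum of $\norm{\id+R}_\infty$ over all $R\perp\mathcal S$ with $\id+R\succeq0$. Taking $R=nZ-\id$, Lemma~\ref{le:holder} with $p=\infty$ gives
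\[
\vartheta(\mathcal S)\geq\frac{n^2}{m+n}.
\]
If $\mathcal S$ consists of the matrices supported on the diagonal and on the edges of a graph, Tur\'an's theorem gives the lower bound $n^2/m$, with equality for disjoint cliques of equal size. So this bound extends asymptotically to all $\mathcal S$ as $m/n\to\infty$. A different noncommutative Tur\'an problem is studied in \cite{Weaver}.
\end{remark}

\end{document}
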